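# The algebraic cases of the distribution of the β-Jacobi edge eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forrester and Kumar gave finite formulas for the distribution function of the largest eigenvalue of the β-Jacobi ensemble in three parameter ranges. For each size $N\ge2$, all $\beta>0$ and all real weight exponents greater than $-1$, we determine when this function is algebraic. Exactly one family of algebraic cases lies outside their ranges. It requires $\beta/2$ to have denominator 3, and we give its form in radicals. We also determine when the function is a finite sum of products of powers of $s$ and $1-s$. This never happens outside their ranges.

## 0. Prologue

In 1873 Schwarz [Sc73] listed the Gauss hypergeometric equations whose solutions are algebraic. Beukers and Heckman [BH89] did the same for ${}_nF_{n-1}$, and Stanev and Todorov [ST95] studied the question for certain $\widehat{su}_2$ Knizhnik–Zamolodchikov equations.

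A basic example of a Gauss function is Euler's beta integral with a variable upper limit. Its $N$-dimensional counterpart is the Selberg integral with a variable upper limit. This satisfies a Fuchsian equation of order $N+1$, which in general is not hypergeometric. We answer Schwarz's question for this function. The main tool is Selberg's gamma function evaluation, combined with the transcendence of $\pi$.

## 1. Introduction

### 1.1 The Jacobi ensemble

Let $\lambda_1,\lambda_2>-1$ and $\beta>0$ be real, and write
$$a=\lambda_1+1,\qquad b=\lambda_2+1,\qquad \theta=\beta/2 .$$
The Jacobi ensemble is the probability density on $(0,1)^N$ given by
$$\frac1{S_N(a,b)}\prod_{l=1}^N t_l^{\lambda_1}(1-t_l)^{\lambda_2}\prod_{k<l}|t_l-t_k|^\beta .\tag{1.1}$$
By Selberg's formula [Se44],
$$S_n(a,b)=\prod_{i=0}^{n-1}\frac{\Gamma(a+i\theta)\,\Gamma(b+i\theta)\,\Gamma(1+(i+1)\theta)}{\Gamma(a+b+(n-1+i)\theta)\,\Gamma(1+\theta)} .\tag{1.2}$$

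Let $E_N(s)$ be the probability that $(s,1)$ contains no eigenvalue. This is the distribution function of the largest eigenvalue. Results for the smallest eigenvalue follow from the symmetry $s\mapsto1-s$, $\lambda_1\leftrightarrow\lambda_2$.

### 1.2 Earlier structural results

Forrester and Kumar [FK20] obtained finite formulas for $E_N$ in three ranges.

1. If $\lambda_2\in\mathbb Z_{\ge0}$, then $E_N$ is $s^{Na+N(N-1)\theta}$ times a polynomial.
2. If $\lambda_2+\beta/2\in\mathbb Z_{\ge0}$, then $E_N$ is the same power times a combination, with polynomial coefficients, of a Gauss function and its derivative. This builds on [Ka93, Du12].
3. If $\lambda_1\in\mathbb Z_{\ge0}$ and $\beta\in\mathbb Z_{>0}$, then $E_N$ is a polynomial in $1-s$ and $(1-s)^{b}$.

They extended range (3) to the other ordered eigenvalues in [FK24].

The underlying differential equation goes back to Davis [Da72] for $\beta=1$ and to Forrester [Fo93] in general. Forrester and Rains [FR12] computed its connection matrices and monodromy. They showed that the monodromy is generically irreducible, and found a factorisation property for rational $\beta$. Mimachi solved a related connection problem [Mi07] and gave an irreducibility condition for the equation of order three [Mi24]. We know of no earlier classification of the algebraic cases of $E_N$ for general $N$.

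### 1.3 Our study

We ask how many algebraic distribution functions the ranges (1)–(3) miss.

**Theorem 1.** *Let $N\ge2$, $\lambda_1,\lambda_2>-1$ and $\beta>0$. Then $E_N$ is algebraic over $\mathbb C(s)$ if and only if at least one of the following holds.*

- **(i)** $\lambda_2\in\mathbb Z$ *and* $\lambda_1+(N-1)\beta/2\in\mathbb Q$.
- **(ii)** $\lambda_1\in\mathbb Z$, $\beta\in\mathbb Z$ *and* $\lambda_2\in\mathbb Q$.
- **(iii)** $\lambda_2+\beta/2\in\mathbb Z$, *together with one of*
  - **(a)** $(N-1)\beta/2\in\mathbb Z$ *and* $\lambda_1\in\mathbb Z$;
  - **(b)** $N\beta/2\in\mathbb Z$ *and* $\lambda_1-\beta\in\mathbb Z$;
  - **(c)** $(2N-1)\beta/2\in\mathbb Z$ *and* $\lambda_1-\beta/2\in\frac12+\mathbb Z$.
- **(iv)** $\beta/2\in\frac13\mathbb Z\setminus\mathbb Z$, $\ N\not\equiv1\pmod 3$, $\ \lambda_1-N\beta/2\in\mathbb Z$ *and* $\lambda_2-\beta/2\in\frac12+\mathbb Z$.

*In case (iv) there are polynomials $P,Q$ such that*
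$$E_N(s)=P(r)+r^{2\lambda_2+2}(1+r)^{\kappa}Q(r),\qquad r=\sqrt{1-s},\tag{1.3}$$
*where $\kappa\in\{\frac13,\frac23\}$ is the fractional part of $\beta$.*

Cases (i), (ii) and (iii) lie in the ranges (1), (3) and (2) respectively. Case (iv) meets none of them. Two of its members, both with $\beta=\frac23$ and $\lambda_2=-\frac16$, are
$$E_2(s)=1-r^{5/3}\Big(\frac{1+r}2\Big)^{2/3}(3-2r)\qquad(\lambda_1=-\tfrac13),\tag{1.4}$$
$$E_3(s)=1-r^9-9r^{5/3}\Big(\frac{1+r}2\Big)^{8/3}(1-r)(3-5r+3r^2)\qquad(\lambda_1=0).\tag{1.5}$$

For finite sums of powers, as in (1) and (3), there is no further range.

**Theorem 2.** *Under the assumptions of Theorem 1, $E_N$ is a finite linear combination of functions $s^{\mu}(1-s)^{\mu'}$ with $\mu,\mu'$ real if and only if the parameters lie in range (1) or range (3), or satisfy (iii)(a) or (iii)(b).*

Theorem 1 concerns the distribution function. We do not classify algebraic densities, which are more common. For $N=2$ the density is proportional to
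$$s^{2a+\beta-1}(1-s)^{b-1}\,{}_2F_1(1-b,a;a+\beta+1;s),$$
so every type on Schwarz's list occurs. By Theorem 1, the tetrahedral, octahedral and icosahedral densities all have transcendental integrals.

The proof has to treat one particular solution of an equation of arbitrary order whose monodromy is reducible. The main step, in §2.4, avoids decomposing the monodromy. If $E_N$ is algebraic, then certain ratios of Selberg integrals are algebraic numbers. The same holds after the parameters are negated modulo 1. The product of two corresponding ratios is an algebraic multiple of a power of $\pi$, and that power must be zero.

The use of asymptotic constants to prove that a function is transcendental is familiar from Flajolet [Fl87]. Our count of gamma factors is an elementary relative of the Koblitz–Ogus criterion [KO79].

## 2. Determination of the algebraic cases

### 2.1 The differential equation and its monodromy

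For $0\le m\le N$, let $e_m(s)$ be the probability that $(s,1)$ contains exactly $m$ eigenvalues. Thus $e_0=E_N$ and $\sum_m e_m=1$. Rescaling the $m$ variables near the endpoint gives
$$e_m\sim K_m(1-s)^{\sigma_m}\quad(s\to1^-),\qquad e_{N-m}\sim K_m's^{\rho_m}\quad(s\to0^+),\tag{2.1}$$
where
$$\sigma_m=mb+m(m-1)\theta,\qquad K_m=\binom Nm\frac{S_m(b,1)\,S_{N-m}(a,b+2m\theta)}{S_N(a,b)} .$$
The quantities $\rho_m$ and $K_m'$ are obtained by interchanging $a$ and $b$. The $\sigma_m$ increase strictly, so the $e_m$ are linearly independent.

We use the following facts from [FR12, Proposition 1 and §2.4]. The $e_m$ form a basis of solutions of a Fuchsian equation of order $N+1$, singular only at $0,1,\infty$. It is obtained by elimination from the differential-difference system [FR12, (16)], and has coefficients in $\mathbb Q[a,b,\theta,s]$ with leading coefficient $(s(s-1))^{N+1}$.

By (2.1), the exponents at $0$ and $1$ are the $\rho_m$ and the $\sigma_m$. Since the singularities are regular, a solution is algebraic exactly when it has finitely many branches.

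Put
$$x=e^{2\pi ia},\qquad y=e^{2\pi ib},\qquad q=e^{2\pi i\theta},\qquad (z)_n=\prod_{l=0}^{n-1}(1-zq^l),$$
and let $\binom km_q$ be the Gaussian polynomial. Let $M_0$ and $M_1$ denote analytic continuation once anticlockwise around $0$ and $1$. We show in the Appendix that
$$M_1e_m=\sum_{k=m}^N C_{km}(y)\,e_k,\qquad M_0e_{N-m}=\sum_{k=m}^N C_{km}(x)\,e_{N-k},\tag{2.2}$$
where
$$C_{km}(y)=y^mq^{m(m-1)}\binom km_q(yq^m)_{k-m}.$$
This is the monodromy of [FR12], written in a form without denominators.

The matrix $C$ is, up to diagonal conjugation, that of a limiting case of Bailey's lemma [An84], and it is diagonalised as in that theory. Since $\sum_m e_m=1$, each row of $C$ sums to 1. That is,
$$\sum_{l=0}^n\binom nl_q\frac{z^lq^{l(l-1)}}{(z)_l}=\frac1{(z)_n}.$$
Taking $z=yq^{2m}$ shows that
$$f_m=\sum_{k=m}^N\binom km_q\frac{(yq^m)_{k-m}}{(yq^{2m})_{k-m}}\,e_k\tag{2.3}$$
is an eigenvector of $M_1$ with eigenvalue $\Lambda_m=y^mq^{m(m-1)}$. Moreover
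$$e_0=\sum_{m=0}^Nc_mf_m,\qquad c_m=(-1)^mq^{m(m-1)/2}\frac{(y)_m}{(yq^{m-1})_m}.\tag{2.4}$$

To check (2.4), note that the coefficient of $e_n$ in $c_mf_m$ is
$$R_{nm}=(-1)^mq^{m(m-1)/2}\binom nm_q\frac{(y)_n}{(yq^{m-1})_m\,(yq^{2m})_{n-m}} .\tag{2.5}$$
For $n\ge1$, induction on $k$ with the two $q$-Pascal rules gives
$$\sum_{m=0}^kR_{nm}=(-1)^kq^{k(k+1)/2}\binom{n-1}k_q\frac{(y)_n}{(yq^k)_n},$$
which vanishes at $k=n$. For fixed $q$, these are identities of rational functions of $y$. The denominators in (2.3)–(2.5) involve only the factors $1-yq^i$ with $0\le i\le2N-2$.

### 2.2 Cases (i) and (ii), and the occurrence of logarithms

If $E_N$ is algebraic, then (2.1) applied to $E_N$ and $1-E_N$ gives
$$\rho_N\in\mathbb Q,\qquad b\in\mathbb Q.\tag{2.6}$$
The formulas for ranges (1) and (3) show that (i) and (ii) are sufficient.

Let $j$ be the least non-negative integer with $b+j\theta\in\mathbb Z$, and put $j=\infty$ if there is none. We divide the proof according to the value of $j$. If $j=0$, then (2.6) gives (i).

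We claim that
$$2\le j\le 2N-2\quad\Longrightarrow\quad \text{the sequence } M_1^pe_0\ (p\ge0)\text{ is unbounded}.\tag{2.7}$$
In particular, $E_N$ is not algebraic for these $j$.

Put $n=\lfloor(j+3)/2\rfloor$ and $n'=j+1-n$. Then
$$n\le\min(j,N),\qquad n-n'\in\{1,2\},\qquad 2n-2\le j+1 .$$
Keep $q$ fixed and let $y$ vary near its actual value $y_0=q^{-j}$. The coefficient of $e_n$ in $M_1^pe_0$ is $\sum_{m\le n}R_{nm}\Lambda_m^p$.

The denominator of $R_{nm}$ consists of the factors $1-yq^i$ with $m-1\le i\le n+m-1$ and $i\ne2m-1$. All these indices lie in $[0,j+1]$. By minimality of $j$, only the factor with $i=j$ vanishes at $y_0$. It occurs only for $m=n'$ and $m=n$.

Since $(y_0)_n\ne0$, the function $R_{nn}$ has a simple pole, with residue $\eta\ne0$. Since $\sum_mR_{nm}=0$, the residue of $R_{nn'}$ is $-\eta$. Also $\Lambda_n=\Lambda_{n'}$ at $y_0$, and every $\Lambda_m$ has modulus 1 there. Letting $y\to y_0$, the coefficient becomes
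$$p\,(n-n')\,\eta\,y_0^{-1}\Lambda_n^p+O(1)\qquad(p\to\infty).$$
This proves (2.7). It remains to treat $j=1$ and $j>2N-2$.

### 2.3 Case (iii)

Let $j=1$, so that $y=q^{-1}\neq1$. By (2.2), the plane spanned by $e_0,e_1$ is invariant. On this plane put $A=M_1$ and $B=e^{-2\pi i\rho_{N-1}}M_0$. Then
$$Ae_0=e_0+(1-y)e_1,\quad Ae_1=ye_1,\qquad Be_0=ze_0,\quad Be_1=e_1+he_0,\tag{2.8}$$
where
$$z=xq^{2N-2},\qquad h=\frac{(1-q^N)(1-zq^{1-N})}{1-q}.$$

Both (2.6) and (iii) force $a,b,\theta$ to be rational, so we assume this. The orbit of $e_0$ spans the plane. Hence $E_N$ is algebraic exactly when $G=\langle A,B\rangle$ is finite. Let $v$ be the order of $q$.

**Abelian $G$.** Here $B$ preserves the eigenlines of $A$, spanned by $e_1$ and $e_0+e_1$. It also preserves the line of $e_0$, so it is scalar. Thus $G$ is abelian exactly when $z=1$ and $h=0$. This means that
$$q^{N-1}=1,\ x=1\qquad\text{or}\qquad q^N=1,\ x=q^2.$$
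These are (iii)(a) and (iii)(b), and in both cases $G$ is finite.

**Finite non-abelian $G$.** Now $z\ne1$, since $B$ has finite order and is not the identity. For an invariant inner product, $A-1$ and $B-1$ are multiples of the orthogonal projections onto $e_1$ and $e_0$. If $\phi$ is the angle between these lines, then
$$(1-y)h=\operatorname{tr}\big((A-1)(B-1)\big)=(1-y)(1-z)\cos^2\phi .$$
The lines are distinct, and they are not orthogonal because $G$ is non-abelian. Therefore $0<h/(1-z)<1$. The same inequality holds for every Galois conjugate of the pair $(q,z)$.

Choose a conjugate with $q=e^{2\pi i/v}$. Write $z=e^{2\pi i\nu}$ with $0<\nu<1$, and let $n\in\{0,\dots,v-1\}$ be the residue of $N$ modulo $v$. Then
$$\frac h{1-z}=\frac{\sin\frac{\pi n}v\,\sin\pi(\nu-\frac{n-1}v)}{\sin\frac\pi v\,\sin\pi\nu},\qquad
1-\frac h{1-z}=\frac{\sin\frac{\pi(n-1)}v\,\sin\pi(\frac nv-\nu)}{\sin\frac\pi v\,\sin\pi\nu}.$$
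Both are positive, so
$$2\le n\le v-1,\qquad \frac{n-1}v<\nu<\frac nv .\tag{2.9}$$
In particular $v\ge3$, and the order $d$ of $z$ does not divide $v$.

By Klein's classification [Kl84], a finite non-cyclic subgroup of $PGL_2(\mathbb C)$ is dihedral or isomorphic to $A_4$, $S_4$ or $A_5$. The images of $A$ and $B$ generate such a group and have orders $v$ and $d$.

In the dihedral case, $A$ lies in the cyclic subgroup of index two and $B$ does not. Hence $d=2$.

In the other cases $3\le v\le5$ and $d\le5$. As $d\nmid v$, these orders are coprime. We can therefore take both $\nu=1/d$ and $\nu=1-1/d$ in (2.9). This gives $1-2/d<1/3$, so again $d=2$.

Thus $z=-1$, and (2.9) gives $v=2n-1$. It follows that $q^{2N-1}=1$ and $x=-q$, which is (iii)(c).

Conversely, assume (iii)(c). Then $\operatorname{tr}B=0$ and $\operatorname{tr}AB=q^{N-1}+zq^{-N}=0$. The projective image of $G$ is generated by two involutions whose product has finite order, so it is finite. Since $\det A$ and $\det B$ are roots of unity, $G$ is finite.

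### 2.4 A constraint from the transcendence of $\pi$

Let $j>2N-2$. Then the $f_m$ are defined and all the $c_m$ are non-zero.

We first record a calculation. By (2.2), $M_1e_0=\sum_k(y)_ke_k$, and hence
$$(M_0-1)M_1e_0=\begin{cases}(x-1)\,yq^{N-1}(y)_{N-1}\,e_{N-1}+\cdots,&x\ne1,\\[2pt] (q^2-1)\,yq^{N-2}(y)_{N-2}\,e_{N-2}+\cdots,&x=1.\end{cases}\tag{2.10}$$
The dots denote terms of smaller index, and the products $(y)_k$ are non-zero.

Now assume that $E_N$ is algebraic. By (2.4), $\Lambda_2=y^2q^2$ is a root of unity. With (2.6), this shows that $a,b,\theta$ are rational.

**Algebraic constants.** We claim that the following numbers are algebraic:
$$K_N';\qquad K_1,\dots,K_N;\qquad K_1'\ \text{ if }x\ne1;\qquad K_2'\ \text{ if }x=1\text{ and }q^2\neq1.\tag{2.11}$$

The function $E_N/K_N'=s^{\rho_N}(1+\cdots)$ is the Frobenius solution with the largest exponent at $0$, so its coefficients are rational. A polynomial relation over $\mathbb C(s)$ amounts to a linear system with rational coefficients. The function is therefore algebraic over $\mathbb Q(s)$.

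Its limit at $s=1$ is $1/K_N'$, so $K_N'$ is algebraic. Consequently every branch of $E_N$ is algebraic over $\mathbb Q(s)$, and has algebraic Puiseux coefficients at $0$ and $1$. The function (2.10) is a difference of two branches. Its leading coefficient at $0$, read from (2.1), gives the claims for $K_1'$ and $K_2'$.

For the $K_m$ we need the expansion
$$f_m=K_m(1-s)^{\sigma_m}\Big(1+\sum_{l\ge1}g_{ml}(1-s)^l\Big),\qquad g_{ml}\in\mathbb Q.\tag{2.12}$$
To prove it, fix $a,\theta$ and perturb $b$ to nearby irrational values. The exponents $\sigma_m$ are then distinct modulo $\mathbb Z$. So $f_m$ is a Frobenius solution, and its coefficients $g_{ml}$ lie in $\mathbb Q(b)$.

By (2.3), the function $K_m^{-1}(1-s)^{-\sigma_m}f_m$ is continuous in $b$ at the original value, uniformly on $|1-s|=\frac12$. Cauchy's formula shows that the expansion persists there and that no $g_{ml}$ has a pole. This proves (2.12).

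By (2.4) and (2.12), the coefficient of $(1-s)^{\sigma_m}$ in $E_N$ is $c_mK_m$ plus a rational combination of the $c_kK_k$ with $k<m$. The $c_m$ are non-zero algebraic numbers and $K_0=1$. Induction on $m$ completes the proof of (2.11).

**Negating the parameters.** Choose positive rationals $a^*,b^*,\theta^*$ congruent to $-a,-b,-\theta$ modulo $\mathbb Z$. This replaces the matrices (2.2) by their complex conjugates. The orbit of $e_0$ stays finite, and $j$ and the side conditions in (2.11) are unchanged. Hence, for each constant $K$ in (2.11), the corresponding constant $K^*$ is also algebraic.

Expand $K$ by (1.2), without cancellation. Its numerator and denominator have equally many gamma factors, all with positive arguments. For corresponding arguments $\xi$ and $\xi^*$, the sum $\xi+\xi^*$ is an integer. The product $\Gamma(\xi)\Gamma(\xi^*)$ is a positive integer if $\xi\in\mathbb Z$. Otherwise, by the reflection formula, it is a non-zero algebraic multiple of $\pi$.

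Let $I(K)$ be the number of integer arguments in the numerator minus the number in the denominator. Then $KK^*$ is a non-zero algebraic multiple of $\pi^{-I(K)}$. Since $\pi$ is transcendental,
$$I(K)=0\quad\text{for every constant } K \text{ in (2.11)}.$$

**Counting integer arguments.** Let $\alpha_i,\gamma_i,\delta_i$ be the indicators of the conditions
$$a+i\theta\in\mathbb Z,\qquad a+b+i\theta\in\mathbb Z,\qquad i\theta\in\mathbb Z,$$
respectively. Let $v$ be the denominator of $\theta$. The arguments $b+i\theta$ and $b+1+i\theta$ that occur have $0\le i\le2N-2$, so none is an integer. From (1.2),
$$I(K_N')=\sum_{i=0}^{N-1}\delta_i+\sum_{i=N-1}^{2N-2}(\gamma_i-\alpha_i).$$
The first sum is $\lceil N/v\rceil$, and a sum of $N$ consecutive $\alpha_i$ is at most this number. Hence $\gamma_i=0$ for $N-1\le i\le2N-2$. No other $\gamma_i$ enters the counts.

The equations $I(K_m)=I(K_{m-1})$ now read
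$$\alpha_{N-m}+\delta_{N-m+1}=\delta_{m-1}+\delta_m\qquad(1\le m\le N).\tag{2.13}$$
If $v\le2$, the equation with $m=N$ gives $\alpha_0=1$. This is case (ii).

Let $v\ge3$, so that $\delta_1=\delta_2=0$. The equations with $m=1$, $2$ and $N$ give
$$\alpha_{N-1}+\delta_N=1,\qquad\delta_{N-1}=0,\qquad\alpha_0=\delta_N .$$

Suppose that $\alpha_0=1$. Then $v\mid N$ and $\alpha_i=\delta_i$ for all $i$. The factor $S_2(a,1)$ contributes 2 to $I(K_2')$, and
$$0=I(K_2')=2+\Big(\sum_{i=4}^{N+1}\alpha_i-\sum_{i=0}^{N-1}\alpha_i\Big)-\delta_{N-1}-\delta_N=1-\delta_3 .$$
Hence $v=3$.

Suppose instead that $\alpha_0=0$. Then $\delta_N=0$ and $\alpha_{N-1}=1$. The equation
$$0=I(K_1')=1+\alpha_N-\alpha_0-\alpha_1-\delta_N$$
forces $\alpha_1=1$, and so $v\mid N-2$. If $N\ge3$, then (2.13) with $m=3$ gives $\delta_3=1$, and so $v=3$.

Apart from (ii), we are left with $y\ne1$ and one of the two possibilities
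$$N=2,\qquad x=q^{-1}\ne1;\tag{2.14}$$
$$q\text{ has order }3,\qquad N\not\equiv1\pmod3,\qquad x=q^N.\tag{2.15}$$

### 2.5 Case (iv)

**The possibility (2.14).** The plane spanned by $e_1,e_2$ is invariant, and
$$M_1(e_1+e_2)=y\big(e_1+(1+q-yq)e_2\big).$$
Since $y\ne1$, the orbit of $1-E_2=e_1+e_2$ spans this plane. If the orbit is finite, the monodromy on the plane is finite.

Under $s\mapsto1-s$ this becomes the plane of §2.3, with $N=2$ and with $x,y$ interchanged. Alternative (a) there would give $q=1$, and (b) would give $y=1$. So (c) holds:
$$q^3=1,\qquad y=-q.\tag{2.16}$$
This is (iv) for $N=2$.

**The possibility (2.15).** For $i,i'\in\{0,1,2\}$, the $q$-Lucas theorem states that $\binom{3k+i}{3l+i'}_q=\binom kl\binom i{i'}_q$. Together with $(y)_3=1-y^3$, it gives
$$C_{3k+i,\,3l+i'}(y)=T_{kl}\,C_{ii'}(y),\qquad T_{kl}=\binom kly^{3l}(1-y^3)^{k-l},\tag{2.17}$$
with entries above the diagonals read as zero. This is the analogue for $C$ of the factorisation [FR12, (47)].

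With $x$ in place of $y$ the matrix $T$ is the identity, since $x^3=1$. For both residues of $N$ we obtain
$$M_0e_{3k}=e_{3k},\qquad M_0e_{3k+1}=q^2e_{3k+1},\qquad M_0e_{3k+2}=e_{3k+2}+(1-q^2)e_{3k+1}.\tag{2.18}$$
Here $e_m=0$ for $m>N$. Put
$$u_k=e_{3k}+e_{3k+1}+e_{3k+2},\qquad w_k=e_{3k+1}+e_{3k+2}.$$
These functions are fixed by $M_0$, and $M_1u_l=\sum_kT_{kl}u_k$. The solution space is therefore the direct sum of two invariant subspaces: the span of the $u_k$, and the span $W$ of the $e_m$ with $3\nmid m$. In this decomposition $E_N=u_0-w_0$.

If $E_N$ is algebraic, then $w_0$ has a finite orbit. So does its image in the quotient of $W$ by the invariant subspace spanned by its basis vectors $e_m$ with $m\ge4$. By (2.17) and (2.18), the action on this quotient is the one just considered for $N=2$. Hence $y=-q$ by (2.16), and (iv) holds.

**The structural formula.** Conversely, assume (iv), which is (2.15) together with $y=-q$. Then $y^3=-1$, and the binomial theorem gives $T^2=1$. From (2.17),
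$$M_1w_l=y\sum_kT_{kl}\,e_{3k+1},\qquad M_1e_{3l+1}=y\sum_kT_{kl}\,w_k .\tag{2.19}$$

In the variable $r=\sqrt{1-s}$, the loops around $1$, $0$ and $-1$ act as $M_0$, $M_1^2$ and $M_1^{-1}M_0M_1$. They fix $u_0$, and they multiply $w_0$ by $1$, $y^2$ and $q^2$. Thus $u_0$ and $r^{-2b}(1+r)^{-\kappa}w_0$ are single valued. Since the singularities are regular, they are rational functions of $r$.

Every solution is bounded for $0<s<1$. Also $w_0=O(r^{2b})$ as $r\to0^+$, and $\kappa<1$. Hence neither function has a pole at $0$ or $\pm1$, and both are polynomials. This proves (1.3) and completes the proof of Theorem 1. ∎

**The examples.** If $a+b>1$, integration along the segments $[0,s]$ and $[s,1]$ shows that
$$e_m=O\big(|s|^{N(a+b-1)+N(N-1)\theta}\big)\qquad(s\to i\infty).$$

For (1.4) we have $u_0=1$, and this bound gives $\deg Q\le1$. The condition $E_2=O(s^2)$ from (2.1) then determines $Q$.

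For (1.5), scaling gives $e_3=r^9$, so $u_0=1-r^9$. By (2.19) and $e_1=O(s^{8/3})$, we can write
$$w_0=r^{5/3}\Big(\frac{1+r}2\Big)^{8/3}\widetilde Q(r),\qquad\deg\widetilde Q\le4 .$$
Since $E_3=O(s^5)$, the polynomial $\widetilde Q$ is the Taylor polynomial of order four at $r=1$ of $(1-r^9)r^{-5/3}\big(\frac{1+r}2\big)^{-8/3}$. This equals $9(1-r)(3-5r+3r^2)$.

### 2.6 Finite sums of powers

We now prove Theorem 2. Suppose that $E_N$ is a finite sum of the stated kind. On the span of its branches, $M_0$ and $M_1$ are then diagonalisable and commute. The eigenvalues of $M_1$ have modulus 1, so (2.7) excludes $2\le j\le2N-2$.

If $j=0$, we are in range (1). If $j=1$, the abelian case of §2.3 gives (iii)(a) or (iii)(b). That calculation did not use rationality.

If $j>2N-2$, commutativity gives $M_0M_1e_0=e^{2\pi i\rho_N}M_1e_0$. The coefficient of $e_N$ in $M_1e_0$ is non-zero and is unchanged by $M_0$. Hence $e^{2\pi i\rho_N}=1$, and (2.10) vanishes. This forces $x=q^2=1$, which is range (3).

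Conversely, ranges (1) and (3) give finite sums by [FK20]. In cases (iii)(a) and (iii)(b) with $\lambda_2\notin\mathbb Z$, (2.8) shows that $E_N=(e_0+e_1)-e_1$ is a difference of two common eigenvectors of $M_0$ and $M_1$. Each is a product of powers of $s$ and $1-s$ with a polynomial. ∎

## Appendix

We derive (2.2) by the contour method of Dotsenko and Fateev [DF85].

Up to a constant independent of $m$, the function $e_m(s)$ is the integral of
$$\prod_lt_l^{a-1}(1-t_l)^{b-1}\prod_{k<l}(t_l-t_k)^{2\theta}\,dt_1\cdots dt_N$$
over points ordered along a simple path from $0$ through $s$ to $1$, with exactly $m$ points after $s$. Since $a,b,\theta>0$, the integral converges, and deforming the path with $0,s,1$ fixed produces no boundary terms. Analytic continuation in $s$ is obtained by dragging the path.

After one anticlockwise circuit of $s$ around $1$, the path runs from $0$ to near $s$ and then has three strands:

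- strand I runs to the right, just below $[s,1]$, and turns around $1$;
- strand II returns to $s$, just above $[s,1]$;
- strand III runs from $s$ to $1$ between them, and carries the last $m$ points.

Collapse the strands onto $[s,1]$. The turns contribute nothing in the limit, because $b>0$.

On strands II and III we have $\arg(1-t)=2\pi$. Including orientation, a point on I, II or III therefore contributes the factor $1$, $-y$ or $y$ respectively.

For a pair of points, each increase of $\pi$ in $\arg(t_l-t_k)$ contributes a factor $q$. Following the argument along the path gives these factors.

| Strands of the pair | Factor |
|---|---|
| I, I | $1$ |
| II, II | $q$ |
| III, III | $q^2$ |
| I, II or I, III | $q$ if the later point lies to the left, otherwise $1$ |
| II, III | $q$ if the later point lies to the left, otherwise $q^2$ |

Pairs involving a point of the initial segment contribute $1$.

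Fix $k$ points in $(s,1)$, and sum over the ways of assigning $m$ of them to III, $n$ to II and the rest to I. The Gaussian polynomial is the generating function of binary words by inversions, and also by non-inversions. To apply it here we must check that the three kinds of mixed pair correspond to a single ordering of the labels.

Read the labels from left to right. After extracting a factor $q$ from each II–III pair, an extra $q$ arises when II precedes III, when III precedes I, or when II precedes I. These are exactly the inversions for the order $\mathrm{I}<\mathrm{III}<\mathrm{II}$. The sum over assignments is thus a $q$-multinomial coefficient, and the total factor is
$$\binom km_q\binom{k-m}n_q\,y^mq^{m(m-1)}\,(-y)^nq^{n(n-1)/2}\,q^{mn}.$$
By the $q$-binomial theorem, the sum over $n$ is $C_{km}(y)$. This proves the formula for $M_1$. The formula for $M_0$ follows from $s\mapsto1-s$, $a\leftrightarrow b$.
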